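# GAUSSTRON and the Cost of Counting Mistakes in Bandit Multiclass Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The NEWTRON algorithm [HK11] competes, under bandit feedback, with softmax predictors of inverse temperature $\alpha$. Its log-loss regret is $O(\sqrt T)$ for $\alpha$ up to a multiple of $\log T$. We ask how much of this survives when the loss is the number of mistakes. Let $B$ be $\alpha$ times the bounds on the feature and weight norms.

Our main result is an unconditional lower bound for algorithms that, like EXP4, follow policies from a list chosen in advance. For two labels and fixed $B\ge7$, regret $\tilde O(\sqrt T)$ in high dimension requires more than $T^{B^2/(4\pi^2)+1/4}$ policies, of any form. Conversely, for large $T$, a list of $T^{B^2/(4\pi^2)+B/4}$ policies suffices in every dimension against an oblivious adversary. The constant $1/(4\pi^2)$ is sharp as $B\to\infty$ for every fixed number of labels.

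A variant of our algorithm runs in polynomial time for constant $B$. If continuous LWE requires exponential time, no polynomial-time algorithm of any kind extends this guarantee to $B\to\infty$.

## 1 Introduction

Many deployed classifiers never see a true label, and learn only whether their own guess was right. Kakade *et al* [KSST08] formalized this as online multiclass prediction with bandit feedback. Abernethy and Rakhlin [AR09] asked for an efficient algorithm with $O(\sqrt T)$ regret.

Hazan and Kale [HK11] answered with NEWTRON. Its reference policies sample a label from the softmax of $\alpha\mathbf W\mathbf x$, where $\|\mathbf x\|\le R$ and $\|\mathbf W\|\le D$. Write $B=\alpha RD$. The log-loss regret of NEWTRON is $O(\log T)$ for constant $B$, and $O(\sqrt T)$ up to $B=\frac18\log T$. Their point of comparison is EXP4 [ACBFS02] run on a net of weight matrices, whose size is exponential in the dimension.

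EXP4, however, controls the number of mistakes, which is also what the experiments in [HK11] report. Small log-loss regret does not imply small regret in mistakes (see Section 2.2). Later efficient algorithms [BOZ17, FKLMS18, Hoe20, AKZ22] bound the learner's mistakes by the comparator's *surrogate* loss plus $\tilde O(\sqrt T)$. On noisy data this surrogate loss can exceed the comparator's mistakes by $\Omega(T)$.

Less is known about comparing mistakes with mistakes. Oracle-efficient algorithms, most recently [BH26], need an oracle that here would solve a non-convex problem. For two labels and i.i.d. data, the kernel method of Shalev-Shwartz *et al* [SSS11] reaches excess error $\epsilon$ from $(B/\epsilon)^{O(B)}$ examples. This corresponds to regret $T^{1-1/O(B)}$. The search method of [BS00], as adapted in [SSS11], needs fewer examples but takes time exponential in $1/\epsilon^2$.

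In this paper we determine how far the $\sqrt T$ guarantee carries over to mistakes, for sequences fixed in advance.

- **A lower bound (Theorem 3).** An algorithm that follows policies from a prechosen list of size $N$ has regret $\Omega(TN^{-1/q})$ in high dimension. This holds for a fixed number of labels and large fixed $B$, with $q\sim B^2/(2\pi^2)$. No complexity assumption is needed.
- **An algorithm with the same leading constant (Theorem 8).** We call it GAUSSTRON, since its policies come from Gaussian matrices. For constant $B$, one version has regret $O(\sqrt{kT\log(kT)})$ with $k$ labels and runs in polynomial time.
- **A limit for all algorithms (Theorem 12).** Polynomial time and regret $T^{1-c}$ for any $B\to\infty$ would solve $m$-dimensional continuous LWE in time $2^{o(m)}$. In NEWTRON's range $B=\Theta(\log T)$, it would solve both this problem and noisy parity in time $2^{O(\sqrt m)}$.

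The constant $1/(4\pi^2)$ comes from the complex poles of the softmax. The accuracy of any fixed policy, suitably averaged, extends analytically to a region that reaches past those poles. A rapidly oscillating labeling therefore correlates better with the softmax than with the policy.

Several ingredients come from earlier work. Mixtures of biased product distributions were used against margin classifiers by Dagan and Feldman [DF20]. Weissler's inequality [Wei79] was combined with conformal maps in [EI20]. Query lower bounds for sigmoids are known for Gaussian features [GGK20], where $B$ grows with the dimension. Our algorithm uses Gaussian weight perturbations [LS02], rejection sampling from a shared list [HJMR10], and Stefanski's idea of canceling real noise with imaginary noise [Ste89]. The reductions in Section 5 adapt those of [KKMS08, Dan16, DKR23, Tie23].

## 2 Preliminaries

### 2.1 Notation

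We write $[k]=\{1,\dots,k\}$, and $\Delta_k$ for the distributions on $[k]$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Logarithms are natural and $\mathrm i=\sqrt{-1}$. The product $\mathbf w\cdot\mathbf w'=\sum_l w_lw'_l$ involves no conjugation. The letters $\mathbf g,\mathbf g'$ denote independent standard Gaussian vectors. The softmax and the sigmoid are
$$\mathbf S(\mathbf z)_l=\frac{e^{z_l}}{\sum_j e^{z_j}},\qquad \sigma(z)=\frac1{1+e^{-z}}.$$
Running times count real arithmetic operations, elementary functions and Gaussian draws at unit cost.

### 2.2 Problem setup

An adversary fixes examples $(\mathbf x_t,y_t)\in\mathbb R^n\times[k]$ for $t=1,\dots,T$. In round $t$ the learner sees $\mathbf x_t$, predicts $\hat y_t$, and is told whether $\hat y_t=y_t$. We rescale so that $\alpha=1$ and $\|\mathbf x_t\|\le1$. The weights then range over $\mathcal K=\{\mathbf W\in\mathbb R^{k\times n}:\|\mathbf W\|\le B\}$.

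A *policy* is any measurable map $\mathbf p$ from feature vectors to $\Delta_k$. The reference policies are those of [HK11], namely $\mathbf x\mapsto\mathbf S(\mathbf W\mathbf x)$. We measure
$$\text{Regret}:=\mathbb E\sum_{t=1}^T\mathbb 1[\hat y_t\ne y_t]-\min_{\mathbf W\in\mathcal K}\sum_{t=1}^T\bigl(1-\mathbf S(\mathbf W\mathbf x_t)_{y_t}\bigr).$$

NEWTRON does not control this quantity. Take $k=2$ and $\mathbf x_t=1$. Let each label equal 1 independently with probability $p\in(\frac12,p^*)$, where $p^*=\sigma(\sqrt2B)$. By Pinsker's inequality, forecasts with $o(T)$ log-loss regret approach $p$ on average. Sampling from them gives regret $((2p-1)(p^*-p)-o(1))T$. With $p=\frac12$ instead, the fluctuations of the label counts force regret $\Omega(\sqrt T)$ on every algorithm.

**Definition 1.** An *$N$-list algorithm* chooses $N$ policies before the first round, possibly at random. In each round, before seeing $\mathbf x_t$, it selects one of them by an arbitrary rule. It then draws $\hat y_t$ from that policy at $\mathbf x_t$.

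EXP4 over any $N$ policies is an $N$-list algorithm, and it evaluates all $N$ of them in every round.

All our hard examples use the following labels. For $\chi\in[-1,1]$, a *$\chi$-tilted label* equals 1 with probability $(1+\chi)/k$, equals 2 with probability $(1-\chi)/k$, and takes each other value with probability $1/k$. If $(\mathbf x,\chi)$ is random and $y$ is $\chi$-tilted, the *advantage* of a policy is
$$\operatorname{adv}(\mathbf p):=\mathbb E[\mathbf p(\mathbf x)_y]-\frac1k=\frac1k\,\mathbb E\bigl[\chi\,(\mathbf p(\mathbf x)_1-\mathbf p(\mathbf x)_2)\bigr].\tag{1}$$

### 2.3 The EXP4 and Weissler lemmas

We use two published results.

**Lemma 1** ([ACBFS02]; in this form, [BC12, Theorem 4.2]). *Fix a sequence of losses in $[0,1]^k$ and the advice, in $\Delta_k$, of $N\ge2$ experts. With bandit feedback, the expected loss of EXP4 exceeds that of each expert by at most $\sqrt{2kT\log N}$. It uses $O(Nk)$ time per round.*

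For $\phi:\{\pm1\}^d\to\mathbb C$ and $\zeta\in\mathbb C$, the noise operator is
$$(U_\zeta\phi)(\mathbf s)=\sum_{A\subseteq[d]}\zeta^{|A|}\hat\phi(A)\prod_{l\in A}s_l .$$
For $\zeta\in[-1,1]$ this equals $\mathbb E\,\phi(\mathbf v)$, where the $v_l$ are independent signs with mean $\zeta s_l$. The norm $\|\cdot\|_q$ refers to a uniformly random $\mathbf s$.

**Lemma 2** ([Wei79]). *If $q\ge3$ and $(q-2)|1-\zeta^2|\le q(1-|\zeta|^2)$, then $\|U_\zeta\phi\|_q\le\|\phi\|_q$ for every $d$ and $\phi$.*

For $\zeta=\tanh(u+\mathrm i\psi)$ with $u$ real and $|\psi|<\pi/2$, we have $(1-|\zeta|^2)/|1-\zeta^2|=\cos2\psi$. The condition of Lemma 2 thus becomes
$$\sin^2\psi\le1/q.\tag{2}$$

## 3 The lower bound

Put $\eta=0$ if $k=2$, and $\eta=\sqrt2\log(kB)/B$ otherwise. This is the weight of a constant feature that lets the comparator suppress labels $3,\dots,k$. Define
$$\beta=\frac{(1-\eta)B}{\sqrt2},\qquad \kappa=\frac{k-2}2e^{-\eta B/\sqrt2},\qquad b=\frac{\beta}{\arccos(-\kappa)},\qquad q=\frac14\Bigl(b+\frac1b\Bigr)^2 .$$
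Call $(k,B)$ *admissible* if $B\ge7$ and $b\ge\sqrt2+\sqrt3$. In that case $\eta,\kappa\in[0,1)$ and $q\ge3$.

For $k=2$, every $B\ge7$ is admissible and
$$q=\frac{B^2}{2\pi^2}+\frac12+\frac{\pi^2}{8B^2}.$$
For fixed $k\ge3$ we have $\kappa\le1/(2B)$. Hence every large $B$ is admissible, and $q=B^2/(2\pi^2)-O(B\log B)$.

**Statement and discussion of main theorem.**

**Theorem 3.** *Fix an admissible $(k,B)$ and $\delta>0$. For all sufficiently large $N$, all $n\ge N^\delta$ and all $T$, every $N$-list algorithm has, on some sequence,*
$$\text{Regret}\ge\frac{T\,N^{-1/q}}{2kB^2}.$$
*This holds even if $y_t$ is revealed after every round.*

We record two corollaries, both proved in the appendix.

**Corollary 4.** *Fix an admissible $(k,B)$ and $\gamma<q/2$. No list algorithm with $N\le\operatorname{poly}(n)T^\gamma$ has regret $\operatorname{poly}(n,\log T)\sqrt T$ for all $n$ and $T$. For $k=2$ and $B\ge7$, one may take $\gamma=\frac{B^2}{4\pi^2}+\frac14$.*

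The same exponent applies to adaptive policy search, provided the search is guided only by accuracies.

**Corollary 5.** *Fix an admissible $(k,B)$ and $\delta>0$. Let $\epsilon$ be small enough and $n\ge\epsilon^{-\delta}$. Suppose an algorithm accesses a distribution only through $N$ adaptive queries, each returning the accuracy of a chosen policy up to an adversarial error of $\epsilon/10$. Suppose that on every distribution, with probability at least $\frac12$, it outputs a policy at most $\epsilon/2$ less accurate than the best reference policy. Then $N+1\ge\frac12(5kB^2\epsilon)^{-q}$.*

**Discussion of the bound.** The listed policies need not be linear, smooth or efficiently computable. The bound therefore applies to every data-independent way of discretizing the problem for EXP4. Section 4 shows that its leading constant cannot be improved.

Theorem 3 does not cover algorithms that build their policies from the observed features. For those we have only the conditional result of Section 5.

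**Analysis.** Let $d=n-1$ and fix a frequency $\omega>0$. For a secret $\mathbf s\in\{\pm1\}^d$, the distribution $\mathcal D_{\mathbf s}$ draws an example as follows.

1. Draw $\rho$ uniformly from $(-1,1)$.
2. Draw independent signs $v_1,\dots,v_d$ with $\mathbb E v_l=\rho s_l$. The feature vector is the unit vector $\mathbf x=\bigl(\sqrt{(1-\eta)/d}\;\mathbf v,\ \sqrt\eta\bigr)$.
3. Draw a $\chi$-tilted label with $\chi=\sin(\omega\operatorname{artanh}\rho)$.

Write $\operatorname{adv}_{\mathbf s}$ for the advantage under $\mathcal D_{\mathbf s}$, and put $\theta=\arctan(1/b)$. Then $\sin^2(2\theta)=1/q$ and $2\theta<\pi/4$.

*Proof.* (Theorem 3.) Put $\epsilon=\frac{\pi}{2k\beta}e^{-\theta\omega}$. By Lemma 6 below and $\beta^2\le B^2/2$, every fixed policy satisfies
$$\|\operatorname{adv}_{\mathbf s}(\mathbf p)\|_q\le\frac2ke^{-2\theta\omega}=\frac{8k\beta^2}{\pi^2}\epsilon^2\le\frac{kB^2}2\epsilon^2.\tag{3}$$
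Choose $\omega$ so that $\epsilon=N^{-1/q}/(kB^2)$. Then $e^{\theta\omega}=\Theta(N^{1/q})$, so $d\ge e^{\delta\theta\omega}$ for large $N$. By Lemma 7 below, each $\mathcal D_{\mathbf s}$ has a reference policy with advantage at least $\epsilon$.

Draw $\mathbf s$ uniformly, and then draw $T$ independent examples from $\mathcal D_{\mathbf s}$. The list $\mathbf p_1,\dots,\mathbf p_N$ is independent of $\mathbf s$. By Jensen's inequality and (3),
$$\mathbb E\max_j\operatorname{adv}_{\mathbf s}(\mathbf p_j)\le\Bigl(\sum_j\mathbb E|\operatorname{adv}_{\mathbf s}(\mathbf p_j)|^q\Bigr)^{1/q}\le N^{1/q}\,\frac{kB^2}2\epsilon^2=\frac\epsilon2 .$$
The policy for round $t$ is selected before the example is seen. Hence the learner is correct with probability at most $1/k+\epsilon/2$ in every round. Its regret averaged over sequences is at least $\epsilon T/2$, so the same holds for some fixed sequence. $\square$

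It remains to prove the two lemmas. The first says that the advantage of a fixed policy decays in $\omega$ at rate at least $2\theta$.

**Lemma 6.** *For every policy $\mathbf p$, $\ \|\operatorname{adv}_{\mathbf s}(\mathbf p)\|_q\le\frac2ke^{-2\theta\omega}$.*

*Proof.* Let $\phi(\mathbf v)=\mathbf p(\mathbf x)_1-\mathbf p(\mathbf x)_2\in[-1,1]$. Substituting $\rho=\tanh u$ in (1) gives
$$k\operatorname{adv}_{\mathbf s}(\mathbf p)=\operatorname{Im}\int_{-\infty}^\infty\frac{e^{\mathrm i\omega u}}{2\cosh^2u}\,(U_{\tanh u}\phi)(\mathbf s)\,du .$$
The integrand is holomorphic for $|\operatorname{Im}u|<\pi/2$. It decays exponentially as $\operatorname{Re}u\to\pm\infty$, uniformly for $0\le\operatorname{Im}u\le2\theta$. We may therefore replace $u$ by $u+2\mathrm i\theta$.

On the new contour, the exponential has modulus $e^{-2\theta\omega}$, and
$$|\cosh(u+2\mathrm i\theta)|^2=\cosh^2u-\sin^22\theta\ge\tfrac12\cosh^2u .$$
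Lemma 2 and (2) give $\|U_{\tanh(u+2\mathrm i\theta)}\phi\|_q\le1$. By Minkowski's inequality, the $q$-norm of the integral is at most $e^{-2\theta\omega}\int\cosh^{-2}u\,du=2e^{-2\theta\omega}$. $\square$

For the softmax aligned with $\mathbf s$, the same contour meets a pole halfway up, so the rate is only $\theta$.

**Lemma 7.** *Fix $\delta'>0$. If $\omega$ is large enough and $d\ge e^{\delta'\omega}$, then for every $\mathbf s$ some reference policy has advantage at least $\frac{\pi}{2k\beta}e^{-\theta\omega}$.*

*Proof.* Let the first two rows of $\mathbf W$ be $\frac B{\sqrt2}\bigl(\pm\sqrt{(1-\eta)/d}\;\mathbf s,\ \sqrt\eta\bigr)$, and let the others be zero. Then $\|\mathbf W\|=B$. With $X=\mathbf s\cdot\mathbf v/d$,
$$\mathbf S(\mathbf W\mathbf x)_1-\mathbf S(\mathbf W\mathbf x)_2=f(X),\qquad f(\rho):=\frac{\sinh\beta\rho}{\cosh\beta\rho+\kappa}.$$
Define $f_d(\rho)=\mathbb E[f(X)\mid\rho]$ and
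$$I[g]=\int_{-\infty}^\infty\frac{e^{\mathrm i\omega u}}{2\cosh^2u}\,g(\tanh u)\,du .$$
The advantage of $\mathbf W$ is $\frac1k\operatorname{Im}I[f_d]$.

We first compute $I[f]$. The poles of $f$ are purely imaginary and simple, each with residue $1/\beta$. The lowest one in the upper half-plane is $\mathrm i/b=\tanh(\mathrm i\theta)$. The map $\tanh$ is injective on $|\operatorname{Im}u|<\pi/2$, and it sends the imaginary segment of this strip onto the imaginary axis. So for some $\theta'\in(\theta,\pi/2)$, the only pole of $f(\tanh u)$ with $0\le\operatorname{Im}u\le\theta'$ is $\mathrm i\theta$. Since $\cosh^{-2}$ is the derivative of $\tanh$, the residue theorem gives
$$I[f]=\frac{\pi\mathrm i}\beta e^{-\theta\omega}+O(e^{-\theta'\omega}).\tag{4}$$
For fixed $j$ and $l$, the function $\rho^lf^{(j)}(\rho)$ has no new poles, and its poles have order $j+1$. The same contour gives
$$I[\rho^lf^{(j)}]=O(\omega^je^{-\theta\omega}).\tag{5}$$

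We now compare $f_d$ with $f$. Fix an integer $J>\theta/\delta'$. Given $\rho$, the variable $X$ is an average of $d$ independent signs of mean $\rho$. Thus $\mathbb E[(X-\rho)^{2J}\mid\rho]=O(d^{-J})$. By Taylor's theorem, uniformly in $\rho$,
$$f_d(\rho)=f(\rho)+\sum_{j=2}^{2J-1}\frac{f^{(j)}(\rho)}{j!}\,\mathbb E[(X-\rho)^j\mid\rho]+O(d^{-J}).$$
Expand $(X-\rho)^j$ as $d^{-j}$ times a sum over $j$-tuples of coordinates. A tuple has mean zero unless each of its coordinates is repeated. The $O(d^{j/2})$ remaining tuples each contribute one of finitely many polynomials in $\rho$. So each moment above is a polynomial of bounded degree with coefficients $O(1/d)$. By (5),
$$I[f_d]-I[f]=O\bigl(d^{-1}\omega^{2J}e^{-\theta\omega}+d^{-J}\bigr)=o(e^{-\theta\omega}).$$
Together with (4), this shows that the advantage is $(1+o(1))\frac\pi{k\beta}e^{-\theta\omega}$. $\square$

## 4 The GAUSSTRON algorithm

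GAUSSTRON, shown as Algorithm 1, runs EXP4 over random Gaussian matrices. In high dimension none of them is near the comparator $\mathbf W$. Nevertheless, one of them can be selected so that it is nearly distributed as $\mathbf W$ plus Gaussian noise. We replace the softmax by a function that cancels this noise in expectation.

**Definition 2.** A possibly randomized map $\mathbf F:\mathbb R^k\to\Delta_k$ is a *$(\tau,\epsilon)$-link* if $\|\mathbb E\,\mathbf F(\mathbf z+\tau\mathbf g)-\mathbf S(\mathbf z)\|_\infty\le\epsilon$ whenever $\|\mathbf z\|\le B$.

---

**Algorithm 1** GAUSSTRON. Parameters: $N,\tau,\mathbf F$

1. Draw $\mathbf G_1,\dots,\mathbf G_N\in\mathbb R^{k\times(n+1)}$ with independent $\mathcal N(0,\tau^2)$ entries.
2. **for** $t=1$ to $T$ **do**
3. &emsp;Receive $\mathbf x_t$ and form the unit vector $\bar{\mathbf x}_t=(\mathbf x_t,\sqrt{1-\|\mathbf x_t\|^2})$.
4. &emsp;Give EXP4 the advice $\mathbf F(\mathbf G_j\bar{\mathbf x}_t)$ for each $j\in[N]$.
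5. &emsp;Predict the label drawn by EXP4, and pass it the loss $\mathbb 1[\hat y_t\ne y_t]$.
6. **end for**

---

**Theorem 8.** *In each of the following cases there are $\tau$ and $\mathbf F$ for which GAUSSTRON is an $N$-list algorithm with regret at most $\sqrt{2kT\log N}+3\sqrt T$, in every dimension.*

*(a) $k$ and $B$ are arbitrary, $T\ge4$, and $N=\lceil(k\sqrt T)^{(1+4B/\pi)^2}\rceil$. The time per round is $O(Nkn)$.*

*(b) $k$ and $B>0$ are fixed, $T$ is large enough, and $N=\lceil T^{B^2/(4\pi^2)+B/4}\rceil$.*

**Discussion of the bound.** For constant $B$, part (a) is polynomial in $n$, $k$ and $T$. Part (b) concerns the size of the list, and its link is defined by an integral. Together with Corollary 4, it shows that for every fixed $k$ the optimal exponent of the list size is $(1+o(1))B^2/(4\pi^2)$ as $B\to\infty$.

**Analysis.**

*Proof.* (Theorem 8.) Apply Lemma 9 below with $\epsilon=T^{-1/2}$.

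For (a), use the link of Lemma 10. Then $M\le(k/\epsilon)^{16B^2/\pi^2+8B/\pi}$, and $2\log(1/\epsilon)\le k/\epsilon$. So the stated $N$ is large enough.

For (b), use the link of Lemma 11. Then $M=T^{B^2/(8h^2)+B/(2h)}$. As $h\to\pi/\sqrt2$, this exponent tends to $\frac{B^2}{4\pi^2}+\frac B{\sqrt2\pi}$. Since $\sqrt2\pi>4$, some fixed $h$ gives $2M\log(1/\epsilon)\le N$ for all large $T$. $\square$

**Lemma 9.** *Let $\mathbf F$ be a $(\tau,\epsilon)$-link with $\epsilon\le\frac12$, and put*
$$M=\exp\Bigl(\frac{B^2}{2\tau^2}+\frac B\tau\sqrt{2\log(1/\epsilon)}\Bigr).$$
*If $N\ge2M\log(1/\epsilon)$, then GAUSSTRON has regret at most $\sqrt{2kT\log N}+3\epsilon T$.*

*Proof.* Let $\mathbf W$ be the best comparator, with a zero column appended. Let $\mathcal Q$ be the law of $\mathbf W+\mathbf G_1$. Its density with respect to the law of $\mathbf G_1$ is
$$r(\mathbf G)=\exp\bigl((\mathbf G\cdot\mathbf W-\|\mathbf W\|^2/2)/\tau^2\bigr).$$
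Under $\mathcal Q$, $\log r$ is Gaussian with mean $\mu^2/2$ and variance $\mu^2$, where $\mu=\|\mathbf W\|/\tau\le B/\tau$. Hence $\mathcal Q(r>M)\le\epsilon$.

For the analysis only, mark each $j$ independently with probability $r(\mathbf G_j)\mathbb 1[r(\mathbf G_j)\le M]/M$. Let $j^*$ be the first marked index, or 1 if there is none. Each index is marked with probability at least $1/(2M)$, so there is no mark with probability at most $\epsilon$. Given a mark, $\mathbf G_{j^*}$ has law $\mathcal Q(\,\cdot\mid r\le M)$. The law of $\mathbf G_{j^*}$ is therefore within $2\epsilon$ of $\mathcal Q$ in total variation.

Under $\mathcal Q$, the vector $\mathbf G\bar{\mathbf x}_t$ is distributed as $\mathbf W\mathbf x_t+\tau\mathbf g$. It follows that
$$\mathbb E\,\mathbf F(\mathbf G_{j^*}\bar{\mathbf x}_t)_{y_t}\ge\mathbf S(\mathbf W\mathbf x_t)_{y_t}-3\epsilon\quad\text{for every }t.$$
Condition on the matrices, the marks and the randomness of $\mathbf F$. Apply Lemma 1 to expert $j^*$, and take expectations. $\square$

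**Lemma 10.** *For $\tau^2=\pi^2/(32\log(k/\epsilon))$ there is a $(\tau,\epsilon)$-link computable in $O(k)$ time.*

*Proof.* Draw a fresh $\mathbf g'$. Put $\mathbf F(\mathbf z)=\operatorname{Re}\mathbf S(\mathbf z+\mathrm i\tau\mathbf g')$ if $\|\tau\mathbf g'\|_\infty\le\pi/4$, and let $\mathbf F(\mathbf z)$ be uniform otherwise. By Lemma 14(a) in the appendix, $\mathbf F(\mathbf z)\in\Delta_k$.

Let $\mathbf w=\tau(\mathbf g+\mathrm i\mathbf g')$, and let $\mathcal E$ be the event $\|\mathbf w\|_\infty\le\pi/4$. It fails with probability at most $ke^{-\pi^2/(32\tau^2)}=\epsilon$. Given $\mathcal E$, the law of $\mathbf w$ is invariant under multiplication by unit complex numbers. Moreover, $\lambda\mapsto\mathbf S(\mathbf z+\lambda\mathbf w)$ is holomorphic near the closed unit disc. The mean value property gives $\mathbb E[\mathbf F(\mathbf z+\tau\mathbf g)\mid\mathcal E]=\mathbf S(\mathbf z)$. The complement of $\mathcal E$ changes each coordinate of the mean by at most $\epsilon$. $\square$

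The sharp constant requires a link that tolerates more noise. We obtain one by discarding high frequencies before undoing the smoothing. The proof is in the appendix.

**Lemma 11.** *Fix $k$, $B$ and $0<h<\pi/\sqrt2$. For all small enough $\epsilon$ there is a $(\tau,\epsilon)$-link with $\tau^2=2h^2/\log(1/\epsilon)$.*

## 5 Hardness when α grows

We now drop the restriction to list algorithms. In each of the two problems below, the task is to distinguish independent samples of the stated form from samples whose second entry is uniform and independent of the first.

- **Noisy parity (LPN).** The secret is a uniform $\mathbf s\in\{\pm1\}^m$. A sample is $(A,\ e\prod_{l\in A}s_l)$, where $A\subseteq[m]$ is uniform and the sign $e$ is negative with probability $\frac14$.
- **Continuous LWE (CLWE).** The secret is a uniform unit vector $\mathbf s\in\mathbb R^m$. A sample is $(\mathbf g,\ \omega_m\,\mathbf s\cdot\mathbf g+e\bmod2\pi)$, where $\omega_m=\sqrt{8\pi m}$ and $e\sim\mathcal N(0,1)$.

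The algorithm of [BKW03] solves LPN in time $2^{O(m/\log m)}$. The CLWE parameters lie in the range for which [BRST21] give a quantum reduction from worst-case lattice problems.

**Theorem 12.** *Fix $k\ge2$ and $c\in(0,1)$. Let $B=B(T)$ be efficiently computable, with $B\to\infty$ and $B\le T^{o(1)}$. Suppose some algorithm runs in time $\operatorname{poly}(n,T)$ and has regret at most $\operatorname{poly}(n,B)\,T^{1-c}$. Then, for large $T$, both LPN and CLWE can be solved in time $\operatorname{poly}(T)$ in every dimension $m\le m_0:=cB\log T/200$.*

Given $m$, take the least power of two $T$ with $m_0\ge m$. The running time is then $2^{o(m)}$, and it is $2^{O(\sqrt m)}$ when $B=\Theta(\log T)$. So if CLWE requires exponential time, Theorem 8(a) cannot be made polynomial for any $B\to\infty$.

*Proof.* Lemma 13 below converts each sample into a pair $(\mathbf x,\chi)$. Give the learner the feature vector $(\mathbf x,1)/\sqrt2$, and compute its feedback from a $\chi$-tilted label.

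For uniform samples, the labels are uniform and independent of the features. The learner's expected accuracy is then exactly $1/k$.

For samples with a secret, take $\mathbf w$ from Lemma 13. Let the first row of $\mathbf W$ be $\sqrt2(\mathbf w,\log(k-1))$, and let the others be zero. For large $T$ we have $\mathbf W\in\mathcal K$. This policy gives label 1 probability $\sigma(\mathbf w\cdot\mathbf x)$ and divides the rest equally. By (1) and $\mathbb E\chi=0$, its advantage is
$$\frac{\mathbb E[\chi\,\sigma(\mathbf w\cdot\mathbf x)]}{k-1}\ge\frac{T^{-c/3}}k .$$
The regret per round is at most $T^{-c+o(1)}$. So the learner's expected accuracy is at least $1/k+T^{-c/3}/(2k)$.

Average the observed accuracy over $T$ independent runs. The standard deviation is at most $T^{-1/2}$, so a threshold distinguishes the two cases with probability $1-o(1)$. $\square$

**Lemma 13.** *In the setting of Theorem 12, a sample of either problem can be mapped in $O(m)$ time to a pair $(\mathbf x,\chi)$, where $\mathbf x$ has dimension at most $2m+1$, $\|\mathbf x\|\le1$ and $|\chi|\le1$. For uniform samples, $\mathbb E[\chi\mid\mathbf x]=0$. For each secret, $\mathbb E\chi=0$, and some $\mathbf w$ with $\|\mathbf w\|\le B/2$ has $\mathbb E[\chi\,\sigma(\mathbf w\cdot\mathbf x)]\ge T^{-c/3}$.*

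## 6 Future Work

We leave two gaps. For two labels, the lower-order term in the exponent of the list size lies between $\frac14$ and $\frac B4$. Is it bounded?

The features of $\mathcal D_{\mathbf s}$ carry information about $\mathbf s$, so an algorithm that builds its policies from the data escapes Theorem 3. Can such an algorithm beat the constant $1/(4\pi^2)$ in running time on all sequences?

## A Properties of the softmax function

**Lemma 14.** *Let $\mathbf w\in\mathbb C^k$. In each case below, $\mathbf S$ is holomorphic near $\mathbf w$.*

*(a) If $\|\operatorname{Im}\mathbf w\|_\infty\le\pi/4$, then $\operatorname{Re}\mathbf S(\mathbf w)\in\Delta_k$.*

*(b) If $\|\operatorname{Im}\mathbf w\|\le h<\pi/\sqrt2$, then $|\mathbf S(\mathbf w)_l|\le1/\cos(h/\sqrt2)$ for all $l$.*

*Proof.* (a) Every term of $\sum_je^{w_j-w_l}$ has nonnegative real part, and the term $j=l$ equals 1. So the sum is nonzero, and its reciprocal $\mathbf S(\mathbf w)_l$ has positive real part. The coordinates of $\mathbf S$ add up to 1.

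(b) The numbers $\operatorname{Im}w_j$ lie in an interval of length $\sqrt2h<\pi$. Rotating by the midpoint of this interval and taking real parts gives
$$\Bigl|\sum_je^{w_j}\Bigr|\ge\cos(h/\sqrt2)\sum_j|e^{w_j}|>0.\qquad\square$$

## B Proof of main lemmas

### B.1 Proof of Lemma 11

Fix $h'\in(h,\pi/\sqrt2)$ and put $\Xi=\log(1/\epsilon)/h$, so that $\tau^2\Xi/2=h$. Constants $C$ may depend on $k,B,h,h'$, and limits are taken as $\epsilon\to0$. For $l<k$ let
$$a_l(\boldsymbol\xi)=(2\pi)^{-k}\int_{\mathbb R^k}\mathbf S(\mathbf z)_l\,e^{-\mathbf z\cdot\mathbf z/2-\mathrm i\boldsymbol\xi\cdot\mathbf z}\,d\mathbf z .$$
By Lemma 14(b) we may shift $\mathbf z$ by $-\mathrm ih'\boldsymbol\xi/\|\boldsymbol\xi\|$. This gives $|a_l(\boldsymbol\xi)|\le Ce^{-h'\|\boldsymbol\xi\|}$.

Put $e_{\boldsymbol\xi}(\mathbf w)=e^{\mathbf w\cdot\mathbf w/2+\mathrm i\boldsymbol\xi\cdot\mathbf w}$. By Fourier inversion, $\mathbf S(\mathbf z)_l=\int a_l(\boldsymbol\xi)e_{\boldsymbol\xi}(\mathbf z)\,d\boldsymbol\xi$ for real $\mathbf z$. Define the entire function $\mathbf Q$ by
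$$\mathbf Q(\mathbf w)_l=\int_{\|\boldsymbol\xi\|\le\Xi}a_l(\boldsymbol\xi)\,e_{\boldsymbol\xi}(\mathbf w)\,d\boldsymbol\xi\quad(l<k),\qquad \mathbf Q(\mathbf w)_k=1-\sum_{l<k}\mathbf Q(\mathbf w)_l .$$
For real $\mathbf z$ let $\tilde{\mathbf Q}(\mathbf z)=\mathbb E\,\mathbf Q(\mathbf z+\mathrm i\tau\mathbf g')$. This vector is real, because $a_l(-\boldsymbol\xi)=\overline{a_l(\boldsymbol\xi)}$ and $\mathbf g'$ is symmetric. Its coordinates add up to 1.

*The mean is correct.* We have $\|\mathbf Q(\mathbf w)\|_\infty\le C\exp(\|\operatorname{Re}\mathbf w\|^2/2+\Xi\|\operatorname{Im}\mathbf w\|)$. Hence $\mathbf Q(\mathbf z+\tau(\mathbf g+\mathrm i\mathbf g'))$ is integrable for $\tau<1$. The mean value property, as in Lemma 10, gives $\mathbb E\,\tilde{\mathbf Q}(\mathbf z+\tau\mathbf g)=\mathbf Q(\mathbf z)$. For $\|\mathbf z\|\le B$,
$$\|\mathbf Q(\mathbf z)-\mathbf S(\mathbf z)\|_\infty\le C\int_{\|\boldsymbol\xi\|>\Xi}e^{-h'\|\boldsymbol\xi\|}\,d\boldsymbol\xi=o(e^{-h\Xi})=o(\epsilon).$$

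*The values are probabilities.* For $\|\boldsymbol\xi\|\le\Xi$,
$$|a_l(\boldsymbol\xi)|\;\mathbb E|e_{\boldsymbol\xi}(\mathbf z+\mathrm i\tau\mathbf g')|\le Ce^{\|\mathbf z\|^2/2}e^{-h'\|\boldsymbol\xi\|+\tau^2\|\boldsymbol\xi\|^2/2}\le Ce^{\|\mathbf z\|^2/2}e^{-(h'-h)\|\boldsymbol\xi\|}.$$
The last bound is integrable in $\boldsymbol\xi$ and does not depend on $\epsilon$. In particular, $\|\tilde{\mathbf Q}(\mathbf z)\|_\infty\le Ce^{\|\mathbf z\|^2/2}$.

For each fixed $\boldsymbol\xi$, we have $\mathbb E\,e_{\boldsymbol\xi}(\mathbf z+\mathrm i\tau\mathbf g')\to e_{\boldsymbol\xi}(\mathbf z)$ uniformly on the ball $\|\mathbf z\|\le B+10$. By dominated convergence, $\tilde{\mathbf Q}\to\mathbf S$ uniformly on this ball. The coordinates of $\mathbf S$ are bounded away from zero there. So for small $\epsilon$, $\tilde{\mathbf Q}$ maps the ball into $\Delta_k$.

*The link.* Let $\mathbf F=\tilde{\mathbf Q}$ on this ball, and let $\mathbf F$ be uniform outside it. For $\|\mathbf z\|\le B$ and small $\tau$, the moment $\mathbb E\,e^{\|\mathbf z+\tau\mathbf g\|^2}$ is bounded. By Cauchy–Schwarz and $\mathbb E\,e^{\|\mathbf g\|^2/4}=2^{k/2}$,
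$$\mathbb E\|(\mathbf F-\tilde{\mathbf Q})(\mathbf z+\tau\mathbf g)\|_\infty\le C\Pr[\tau\|\mathbf g\|>10]^{1/2}\le Ce^{-25/(2\tau^2)}=C\epsilon^{25/(4h^2)}.$$
This is $o(\epsilon)$, since $4h^2<20$. The total error of $\mathbf F$ is thus $o(\epsilon)$. $\square$

### B.2 Proof of Lemma 13

We use the classical integral
$$\sigma(z)=\frac12+\int_0^\infty\frac{\sin\xi z}{\sinh\pi\xi}\,d\xi.\tag{6}$$

**CLWE.** Given a sample $(\mathbf g,\varphi)$ with $\|\mathbf g\|\le2\sqrt{m_0}$, put $\mathbf x=\mathbf g/(2\sqrt{m_0})$ and $\chi=\sin\varphi$. Otherwise set both to zero, which happens with probability at most $e^{-m_0/2}=T^{-cB/400}$. For uniform samples, $\mathbb E[\chi\mid\mathbf x]=0$.

With a secret, $\mathbb E[\sin\varphi\mid\mathbf g]=e^{-1/2}\sin(\omega_mZ)$, where $Z=\mathbf s\cdot\mathbf g$. So $\mathbb E\chi=0$ by symmetry. Take $\mathbf w=B\mathbf s/2$ and $\lambda=B/(4\sqrt{m_0})$. By (6),
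$$\mathbb E[\sin(\omega_mZ)\,\sigma(\lambda Z)]=\int_0^\infty\frac{e^{-(\omega_m-\lambda\xi)^2/2}-e^{-(\omega_m+\lambda\xi)^2/2}}{2\sinh\pi\xi}\,d\xi\ge\frac{e^{-\pi\omega_m/\lambda}}{2\lambda}.$$
The inequality holds because the integrand is nonnegative, and its numerator is at least $\frac12$ when $\lambda\xi\in[\omega_m-1,\omega_m]$.

Finally, $\lambda\le T^{o(1)}$ and $\pi\omega_m/\lambda\le63m_0/B=0.315\,c\log T$. After subtracting the truncation error, the correlation is at least $T^{-0.315c-o(1)}\ge T^{-c/3}$.

**LPN.** Let $K\in\{m,m+1\}$ be odd, and extend $\mathbf s$ by $K$ coordinates equal to 1. Given a sample $(A,\ell)$, pad $A$ with new coordinates until $|A|=K$. Draw uniform signs $v_l$ for $l\in A$, and put $v_l=0$ elsewhere. Set $\mathbf x=\mathbf v/\sqrt K$ and $\chi=\ell\prod_{l\in A}v_l$. Then $\mathbb E\chi=0$ always, and $\mathbb E[\chi\mid\mathbf x]=0$ for uniform samples.

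Take $\lambda=B/(6m_0)$, which is at most 1 for large $T$. Let $\mathbf w=(-1)^{(K-1)/2}\lambda\sqrt K\,\mathbf s$. Since $K\le2m_0$, we have $\|\mathbf w\|\le\sqrt2\lambda K\le B/2$.

Given $A$, the $u_l=s_lv_l$ for $l\in A$ are uniform signs, and $\chi=e\prod_lu_l$. Also $\mathbb E[\prod_lu_l\,e^{\mathrm i\lambda\xi\sum_lu_l}]=(\mathrm i\sin\lambda\xi)^K$. By (6) and $\mathbb Ee=\frac12$,
$$\mathbb E[\chi\,\sigma(\mathbf w\cdot\mathbf x)]=\frac12\int_0^\infty\frac{\sin^K\lambda\xi}{\sinh\pi\xi}\,d\xi .$$
The numerator changes sign under $\xi\mapsto\xi+\pi/\lambda$, while the denominator at least doubles. So every full period contributes a nonnegative amount. Keeping only the first period gives the lower bound
$$\frac12\int_0^{\pi/\lambda}\frac{\sin^K\lambda\xi}{2\sinh\pi\xi}\,d\xi\ge\frac{e^{-\pi^2/\lambda}}{2\lambda}\int_0^\pi\sin^Ku\,|\cos u|\,du\ge\frac{e^{-\pi^2/\lambda}}{K+1}.$$
Since $\pi^2/\lambda\le0.3\,c\log T$ and $K\le T^{o(1)}$, this is at least $T^{-c/3}$. $\square$

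### B.3 Proof of Corollaries 4 and 5

*Corollary 4.* Fix $\gamma'$ with $\max(\gamma,0)<\gamma'<q/2$, and take $n=\lceil T^\nu\rceil$ for a small $\nu>0$. For large $T$ the list can be padded to size $N=\lceil T^{\gamma'}\rceil$. Theorem 3, with $\delta=\nu/(2\gamma')$, gives regret $\Omega(T^{1-\gamma'/q})$. Since $1-\gamma'/q>\frac12$, this exceeds $\operatorname{poly}(n,\log T)\sqrt T$ when $\nu$ is small enough. $\square$

*Corollary 5.* Choose $\omega$ so that $\epsilon=\frac\pi{2k\beta}e^{-\theta\omega}$, and use $\mathcal D_{\mathbf s}$ with a uniform secret. By Lemma 7, a successful output must have advantage at least $\epsilon/2$. Let the oracle answer $1/k$ whenever that answer is allowed.

Fix the algorithm's random choices. The run in which every answer is $1/k$ determines at most $N+1$ policies, including the output, and none of them depends on $\mathbf s$. By (3) and Markov's inequality, each has $|\operatorname{adv}_{\mathbf s}|>\epsilon/10$ with probability at most $(5kB^2\epsilon)^q$. If none does, this run takes place and the algorithm fails. Hence $(N+1)(5kB^2\epsilon)^q\ge\frac12$. $\square$
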